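# Synchronization of Pulse-Coupled Oscillators on Unidirectional Cycle Graphs from Random Initial Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known critical couplings for pulse-coupled oscillators (PCOs) on cycle graphs are dictated by the worst initial condition. Consider $N$ identical oscillators on a unidirectional cycle, with the linear advance-delay phase response curve and with one oscillator refractory for half a period. For this network Núñez, Wang and Doyle found the critical coupling $1-1/(N-1)$. In this paper we ask how much coupling is needed when the initial phases are independent and uniform. For coupling strengths $l<1$ bounded away from zero, it is shown that, as $N\to\infty$, the probability of synchronization tends to one if $\limsup N(1-l)<c^*$, stays away from one if $\liminf N(1-l)>c^*$, and tends to zero if $N(1-l)\to\infty$. The constant $c^*\approx4.0028$ is the mean of the Poisson variable $Y$ for which $\mathbb E\lfloor Y/3\rfloor=1$. Without the refractory oscillator, the probability of synchronization is exponentially small in $N$, however close $l$ is to one.

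## 1 Introduction

Pulse-coupled oscillators (PCOs) interact only at the instants when they fire. They are a standard model of fireflies and pacemaker cells [6], and they underlie clock synchronization protocols for sensor networks [13]. In such networks the initial phases can rarely be chosen. One therefore wants to know both whether some initial conditions fail to synchronize and how likely a failure is.

For advance-delay phase response curves (PRCs), phases contained in a half circle synchronize on every rooted graph [10], and arbitrary phases synchronize on chains and directed trees [2]. Cycles are different because they support travelling waves [1]. Núñez, Wang and Doyle [8] studied cycles with the linear PRC of [13]. They showed that a unidirectional cycle with one refractory oscillator synchronizes from every initial condition exactly when the coupling strength $l$ exceeds $(N-2)/(N-1)$. Their counterexamples have cyclically ordered phases, and such configurations occupy a superexponentially small part of the state space. This leaves open whether a coupling so close to one is needed for typical phases.

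Results on typical initial phases are available for other models. These include excitatory directed rings [12], delayed networks of large in-degree [7], and all-to-all linear oscillators [9]. For Kuramoto-type rings, the size of the basin of synchrony has been studied through the winding number, which is centered and approximately Gaussian [14, 4, 3]. We borrow from [4] the idea of treating a winding number that freezes early as a sum of weakly dependent terms. We are not aware of any estimate of the basin of synchrony for the networks of [8].

In this work we determine the critical coupling of the unidirectional cycle for random phases. The first pulses create a wave whose winding number is negative and proportional to $N$. Without a refractory period this number never changes. A refractory oscillator removes the negative turns one at a time, but in doing so it launches a wave of the opposite sign. Synchronization fails exactly when the winding number overshoots zero. We locate the onset of overshoot at $1-l\sim c^*/N$, where $c^*\approx4.0028$. Random phases thus relax the worst-case condition on $1-l$ only by a constant factor, and no fixed $l<1$ suffices on long cycles.

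Section 2 collects preliminaries, and Section 3 describes the model and its solutions. Section 4 states and proves the main results. Section 5 evaluates the threshold, and Section 6 concludes. Auxiliary results are proved in the Appendix.

## 2 Preliminaries

### 2.1 Basic notation and definitions

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A number $l_0\in(0,1)$ is fixed throughout, and the coupling strength satisfies $l_0\le l<1$. We put
$$\varepsilon=1-l,\qquad n=N-1,\qquad c=n\varepsilon/l .$$
The letters $C$ and $\alpha$ denote positive constants that do not depend on $N$ or $l$ and may change from line to line.

### 2.2 Probability preliminaries

Two standard inequalities are used.

* **Hoeffding's inequality for dependent terms** [5]. Let $Y_i\in[-1,1]$ be a function of the terms $i,\dots,i+R-1$ of an independent sequence. Then $Y_1+\dots+Y_L$ deviates from its mean by $xL$ or more with probability at most $2e^{-x^2L/(2R)}$.
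* **The Kolmogorov–Rogozin inequality** [11]. If $r$ independent, identically distributed integer variables have largest atom $1-\varepsilon$, then every atom of their sum is at most $C/\sqrt{r\varepsilon}$.

### 2.3 Graph formulation

The nodes are $0,1,\dots,n$, with $N\ge4$. Node $i$ senses the firing of node $i-1$, and node $0$ senses node $n$. An *interval of nodes* is a set of consecutive nodes in $\{1,\dots,n\}$.

## 3 Pulse-coupled oscillator networks

### 3.1 Model

We use the model of [8], with phases scaled to $[0,1]$ and natural period $1$. Each phase $x_i$ grows at unit speed. On reaching $1$, the oscillator fires and resets to $0$. A pulse changes the phase of its receiver by
$$x\mapsto\begin{cases}\varepsilon x,&x<1/2\quad\text{(delay)},\\ 1-\varepsilon(1-x),&x>1/2\quad\text{(advance)}.\end{cases}\tag{1}$$
In the *plain network* all nodes obey (1). In the *refractory network*, node $0$ ignores pulses while its phase is at most $1/2$. The network *synchronizes* if all phase differences tend to $0$ modulo $1$.

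The initial phases are independent and uniform on $[0,1]$. We denote the probability of synchronization by $P_{\rm sync}$.

Almost surely, no pulse finds its receiver at phase $0$, $1/2$ or $1$. Indeed, the offsets $t-x_i(t)$ modulo $1$ change only at pulses, and they change by invertible affine maps. There are countably many compositions of these maps, and for each of them a tie confines the initial condition to a null set. We discard this null set, so that solutions are unique.

### 3.2 Solutions to the model

Let $s_i=1-x_i(0)$, and let $t_i$ be the first firing time of node $i$. Let $m_i$ be the integer nearest to $t_{i-1}-s_i$, where $t_{-1}=t_n$. Define
$$M_i=\sum_{j=1}^i m_j,\qquad h_i=s_i+M_i,\qquad k_i=-M_{i-1},\qquad W_0=M_n+m_0,$$
with $M_0=k_0=0$. We call $h_i$ the *height* of node $i$.

Label the firings of node $i$ by consecutive integers, called *rounds*, starting from $-M_i$. Write the time of firing $k$ as $k+a_i(k)$. For $i\ge1$, the first pulse that node $i$ receives has label $k_i$.

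The phase of node $0$ equals $t-z$ modulo $1$, where $z$ starts at $s_0$ and changes by minus each phase jump. Let $z(k)$ be its value just before pulse $k$ of node $n$. Define the *winding number* $W(k)\in\mathbb Z$ by
$$\xi(k):=z(k)+W(k)-a_n(k)\in(-\tfrac12,\tfrac12).\tag{2}$$
Its first value is $W_0$. Pulse $k$ finds node $0$ in the advance half of its cycle exactly when $\xi(k)>0$.

**Proposition 1.** *The following statements hold.*

*(a) Consecutive firings of a node are separated by a time in $(1-l/2,\,1+l/2)$. Moreover, $s_i-\frac12<t_i<\frac32$ and $m_i\in\{-1,0,1\}$.*

*(b) For $1\le i\le n$, set $u_i(k)=h_i$ for $k\le k_i$, and define $u_i(k+1)$ for $k\ge k_i$ by the first equation below. Then the second equation holds at every firing:*
$$u_i(k+1)=\varepsilon u_i(k)+l\,a_{i-1}(k),\qquad a_i(k)=\min\{u_i(k),u_i(k+1)\}.\tag{3}$$
*The gaps $g_i(k):=(u_i(k)-u_i(k+1))/l$ satisfy $|g_i(k)|<\frac12$.*

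*(c) In the plain network, $W\equiv W_0$. In the refractory network, $W(k)-W(k-1)\in\{0,1\}$. Call $k$ a* slip *if this difference is $1$. Slips are at least two rounds apart, and at a slip*
$$\xi(k)>\tfrac12-g_n(k-1)^->0.\tag{4}$$

*(d) Either network synchronizes if and only if $W_\infty:=\lim_kW(k)=0$. In the refractory network, $W_\infty\ge0$.*

The proof is given in the Appendix.

**Remark 1.** Each firing comes less than $\varepsilon/2$ after the pulse to which it is matched. If $W_\infty\ge1$, going once around the cycle gives $N\varepsilon/2>1-l/2$, that is, $l<(N-2)/(N-1)$. This recovers the sufficient condition of [8] for almost every initial condition.

The rest of this section concerns the refractory network. There $z(k+1)=z(k)-l\xi(k)^+$, so
$$\xi(k)=\xi(k-1)-l\xi(k-1)^+-[a_n(k)-a_n(k-1)]+W(k)-W(k-1).\tag{5}$$

We call $a_0$ the *source*, and set $a_0(k)=s_0$ for $k<0$. The source is nonincreasing. It drops only at the rounds $k+W(k)$, by $l\xi(k)^+$, and $a_0(k+W(k))=z(k+1)$. Put $u_0(k)=a_0(k-1)$, define $g_0\ge0$ as in (b), and extend $a_i$ to all $k$ by (3). Then
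$$\begin{aligned}a_i(k+1)-a_i(k)&=l\,g_i(k)^--l\,g_i(k+1)^+,\\ g_i(k+1)&=\varepsilon g_i(k)+l\,g_{i-1}(k+1)^+-l\,g_{i-1}(k)^-\qquad(i\ge1,\ k\ge k_i).\end{aligned}\tag{6}$$

The nodes $1,\dots,n$ driven by a source form a *chain*. To *freeze the source at $k$* is to let node $0$ ignore the pulses $k,k+1,\dots$. This replaces $a_0$ by $\max\{a_0,z(k)\}$. By causality, it does not change $a_n(k')$ for $k'\le k$. We freeze only after time $3/2$, so the $m_i$ are also unchanged.

Recursion (3) is the dynamic programming equation of a controlled random walk on pairs $(i,k)$. The walker stops when $i=0$ or $k\le k_i$, and receives the payoff $u_i(k)$. Otherwise it tosses a coin.

* On tails, which has probability $\varepsilon$, it *waits* by moving to $(i,k-1)$.
* On heads, it chooses a *horizontal* step to $(i-1,k)$ or a *diagonal* step to $(i-1,k-1)$.

By induction, $a_n(k)$ is the least expected payoff over deterministic strategies that start at $(n,k)$ or $(n,k+1)$.

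Continue the coin sequence indefinitely, and let $J$ be the number of tails before the $n$th head. Then $\mathbb EJ=c$ and $\operatorname{Var}J=c/l$. A walker that reaches node $0$ after $D$ diagonal steps receives at least $a_0(k-J-D)$.

A *wave* of slope $\gamma\in(0,1]$ is a function $v_i(k)=\text{const}+\gamma(k-i/l)$. Let $H$ be the number of horizontal steps, counting a start at $(n,k+1)$ as one. Let $Z=\gamma(\varepsilon\cdot\text{heads}/l-\text{tails})$, counted up to the stop. Since $Z$ is a stopped martingale,
$$v(\text{stop})=v_n(k)+Z+\gamma H,\qquad \mathbb EZ=0,\quad \mathbb EZ^2\le c/l,\quad-\gamma J\le Z\le c.\tag{7}$$
If $k>k_n$, the stopping point $(i,k')$ has $k'\ge k_i-1$. We also record that
$$v_i(k_i)-v_{i+1}(k_{i+1})=\gamma(m_i+1/l)\ge0\quad(1\le i<n),\qquad |h_i-h_j|<|i-j|+1.\tag{8}$$

## 4 Synchronization of PCO networks from random initial phases

Let $Y_\lambda$ be a Poisson variable with mean $\lambda$. The function $\Phi(\lambda)=\mathbb E\lfloor Y_\lambda/3\rfloor$ is continuous and increases strictly from $0$ to $\infty$. Define $c^*$ by $\Phi(c^*)=1$. The next two theorems are our main results.

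**Theorem 1.** *For almost every initial condition, the plain network synchronizes if and only if $m_0+\dots+m_n=0$. Moreover, $P_{\rm sync}\le Ce^{-\alpha N}$, uniformly in $l\in[l_0,1)$.*

**Theorem 2.** *Consider the refractory network with $l=l_N\in[l_0,1)$, and let $N\to\infty$.*

*(a) If $\limsup N(1-l)<c^*$, then $P_{\rm sync}\ge1-Ce^{-\alpha N}$ for all large $N$.*

*(b) If $\liminf N(1-l)>c^*$, then $\limsup P_{\rm sync}<1$.*

*(c) If $N(1-l)\to\infty$, then $P_{\rm sync}\to0$. More precisely, with probability tending to one, $W_0\le-\alpha N$ and $W_\infty\ge\alpha N(1-l)$.*

The proofs use five lemmas, which are proved in the Appendix. The first provides local patterns of initial phases whose effect is known exactly.

An interval of nodes *matches* a list if each $s_i$ is within $1/100$ of the corresponding entry. Define
$$\begin{aligned}\mathsf B_0&=(.9,.3,.9,.7,.4,.15,.1),\\ \mathsf B_1&=(\mathsf B_0,\ .9,.7,.65,.6,.55,.5,.45,.4,.15,.1),\\ \mathsf B_2&=(\mathsf B_0,\ .9,.7,.4,.15,.1,.9,.7,.4,.15,.1).\end{aligned}$$
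For an integer $L\ge1$ put $\zeta=1/(400L)$. An *$L$-ramp* is a match of $\mathsf B_0$ followed by $L$ *loops* of five nodes. In loop $p=0,\dots,L-1$, the $s_i$ are within $\zeta/100$ of
$$\big(.95,\ \ .85-(4p+1)\zeta,\ \ .6-(4p+2)\zeta,\ \ .35-(4p+3)\zeta,\ \ .1-(4p+4)\zeta\big).$$
The first node of each loop is called *idle*.

**Lemma 1.** *(a) If $m_i=-1$, then $m_{i+1}\ge0$.*

*(b) If a match of $\mathsf B_0$, $\mathsf B_1$ or $\mathsf B_2$ ends at node $j$, then the firing times of $j$ in $[0,\frac32]$ are $s_j$ and $1+ls_{j-1}+\varepsilon s_j$. The sum of $m_i$ over the last ten nodes is $-1$ for $\mathsf B_1$ and $-2$ for $\mathsf B_2$.*

*(c) In the loops of a ramp, $m_i=-1$ at idle nodes and $m_i=0$ elsewhere. Hence the heights decrease strictly along the loops. The heights of the non-idle nodes are within $\zeta/100$ of an arithmetic progression with step $-(\frac14+\zeta)$.*

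Fix small constants $\delta,\eta\le l_0/40000$ depending only on $l_0$. They are restricted further in the proof of Theorem 2(c). Node $i$ is *steep* if $|g_i(k_i)|>\frac12-\eta$. A level $y$ is *simple* if, for some $j\in\{1,\dots,n\}$, we have $h_i>y$ for $i<j$ and $h_i\le y$ for $i\ge j$. A *band* is an open interval of simple levels of length $6$.

**Lemma 2.** *(a) There is $\kappa=\kappa(l)\in[l/384,\frac12]$ with the following property. For each interval of nodes $I$ there is an event "$I$ is typical", determined by $(s_i)_{i\in I}$, of probability at least $1-Ce^{-\alpha|I|}$. On this event, $I$ has at most $3\eta|I|$ steep nodes, and*
$$\Big|\sum_{i\in I}m_i+\kappa|I|\Big|\le\delta|I|.$$

*(b) There is a constant $L_0$ with the following property. Call an $L$-ramp an* $(L,R)$-seed *if all intervals adjacent to it with length in $[L_0,R]$ are typical. A seed occurs at any given position with probability at least $\alpha(L)>0$. If the longer adjacent intervals are also typical, then every level lying more than $L_0+10$ inside the height range of its loops is simple.*

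Call the initial condition *balanced* if $|M_i+\kappa i|\le\kappa N/10$ for all $i$ and at most $\kappa N/25$ nodes are steep. By Lemma 2, this has probability at least $1-Ce^{-\alpha N}$. Let $\mathcal T$ be the event that all intervals of at least $N^{1/40}$ nodes are typical. Then $\mathbb P(\mathcal T)\to1$, and $\mathcal T$ implies balance for large $N$.

Let $\sigma_r$ be the $r$th slip. For a balanced initial condition,
$$W_0\le-0.9\kappa N+2,\qquad \max_ik_i\le1.1\kappa N,\qquad\sigma_r\ge-M_n+2r-1.\tag{9}$$

Write $j(y)$ for the first node with height at most $y$. Suppose that $\sigma$ is a slip after time $3/2$ with $W(\sigma)\le0$, and let $y=a_n(\sigma)$. By (2) and (4),
$$z(\sigma)>y+|W(\sigma)|.\tag{10}$$
After freezing at $\sigma$, the number $y$ is an average of heights and of source values exceeding $y$. Hence $y\ge\min_ih_i$. Also $y<z(\sigma)\le h_0$. So $j(y)\ge1$ exists, and $h_{j(y)}\le y<h_{j(y)}+2$.

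**Lemma 3.** *Let the initial condition be balanced, $c\le N^{1/10}$, and $N$ large. Put $y_r=a_n(\sigma_r)$.*

*(a) If $r\ge\kappa N/5$ and $\sigma_{r+1}$ exists, then $z(\sigma_r+1)-z(\sigma_{r+1})\le N^{-1/2}$ and $\frac13\le y_{r+1}-y_r\le2$.*

*(b) If $\kappa N/2\le r\le|W_0|$, then $z(\sigma_r)\le-\alpha N$ and $\alpha N\le j(y_r)\le n-\alpha N$.*

**Lemma 4.** *The following statements hold for chains, including chains relabelled as $u_i(k+X)+X$ with $X\in\mathbb Z$.*

*(a) If $y$ is simple and the source stays above $y$, then $u_i(k)>y$ implies $u_i(k+1)>y$. The same holds for $a_i$.*

*(b) Let two chains have the same $h_i$ and $k_i$ for all $i\ge j$, where $j\ge1$. Suppose they share more than $c$ disjoint bands that lie above $y+2$, below $h_j$, and below both sources. If $a_n(k)\le y$ in one chain, then the two chains have the same $a_n(k')$ for all $k'\le k$.*

**Lemma 5.** *Let $c\le N^{1/10}$, and let $b\le N^{1/4}$ be a positive integer. Let $\tau$ be the slip at which $W$ becomes $-b$, and put $j^*=j(a_n(\tau))$. Let $\mathcal G$ be a random set of nodes such that*

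* *whether $j\in\mathcal G$ is determined by the $s_i$ with $|i-j|\le N^{1/3}$;*
* *on $\mathcal T$, for each $j\in\mathcal G$, the interval $(h_j+4,h_j+b)$ contains more than $c$ disjoint bands.*

*(a) If $\mathbb P(j\in\mathcal G)\to1$ uniformly for $\sqrt N\le j\le n-\sqrt N$, then $\mathbb P(j^*\in\mathcal G)\to1$.*

*(b) If $L$ is a large constant and $\mathcal G$ is the union of the three middle loops of all $(L,N^{1/40})$-seeds, then $\liminf\mathbb P(j^*\in\mathcal G)>0$.*

**Remark 2.** The last slips are governed by the initial phases near $j^*$, and the position of $j^*$ depends on the whole initial condition. Lemma 5 says that this position can neither seek out rare patterns nor avoid seeds.

We now prove the theorems.

**Proof of Theorem 1.** The criterion follows from Proposition 1(c) and (d). If $\{1,\dots,n\}$ is typical and $N$ is large, then $W_0\le-(\kappa-\delta)n+1<0$. Lemma 2(a) gives the bound. ∎

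**Proof of Theorem 2(a).** Let the initial condition be balanced and $N$ large. By Proposition 1(d), it suffices to exclude a slip $\sigma$ at which $W$ becomes $1$. At such a slip, (2) gives $a_n(\sigma)>z(\sigma)+\frac12$, and (9) gives $\sigma\ge2\kappa N$.

Freeze the source at $\sigma$. The preceding slips occur at rounds at most $\sigma-2,\sigma-4,\dots$, with $W=0,-1,\dots$ respectively. They therefore lower the source at rounds at most $\sigma-2,\sigma-5,\sigma-8,\dots$, each time by less than $\frac12$. Lemma 3(a) bounds the other drops, so
$$a_0(\sigma-r)-z(\sigma)\le\tfrac12\lfloor r/3\rfloor+(r+1)N^{-1/2}\qquad(0\le r\le\kappa N/10).$$

Start the walker at $(n,\sigma+1)$ and use only horizontal steps. If $J\le\kappa N/10$, it reaches node $0$ and receives $a_0(\sigma-J)$.

If $J>\kappa N/10$, its payoff exceeds $z(\sigma)$ by at most $CJ$. At node $0$ the excess is at most $J/2$. A stop elsewhere forces $\sigma\le N+J$, while $h_i\le N$ and $z(\sigma)\ge-(\sigma+1)/2$. Since $\mathbb EJ^2$ is bounded, this event contributes $o(1)$.

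For bounded $c$, the law of $J$ approaches the Poisson law with mean $c$, and $c-N\varepsilon\to0$. Therefore
$$a_n(\sigma)-z(\sigma)\le\tfrac12\mathbb E\lfloor J/3\rfloor+o(1)=\tfrac12\Phi(c)+o(1)<\tfrac12,$$
which is a contradiction. ∎

**Proof of Theorem 2(c).** Here $c\to\infty$. Put $\theta=l_0^2/4000$ and $p=\lceil\theta c\rceil$, so that $p\le\kappa N/4$. On $\mathcal T$, let $\sigma$ be the slip at which $W$ becomes $-p$. Put $y=a_n(\sigma)$ and $j=j(y)$.

Call a node $i$ *regular* if every interval $I$ with $|I|\ge(c+\operatorname{dist}(i,I))^{1/4}$ is typical. By a union bound, a given node is regular with probability $1-O(c^{-4})$.

*i) The node $j$ is regular with probability tending to one.*

If $c>N^{1/10}$, all nodes are regular on $\mathcal T$.

Otherwise take $b=\lceil c^2\rceil$ and $L=2L_0+30$. For each $i$, fix $\lfloor c\rfloor+1$ disjoint subintervals of $[i-b/2,\,i-b/4]$ of length $\lfloor c/5\rfloor$. Put $i\in\mathcal G$ if each of them contains an $(L,c^{1/3})$-seed and all nodes within $c^3$ of $i$ are regular. In this definition we test regularity only on intervals shorter than $N^{1/40}$. This makes no difference on $\mathcal T$, and it gives the locality required in Lemma 5.

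Each subinterval offers at least $\sqrt c$ independent trials for a seed, so $\mathbb P(i\in\mathcal G)\to1$. On $\mathcal T$, if $i\in\mathcal G$, each of these seeds supplies a band by Lemma 2(b). The bands are disjoint, since a simple level is crossed only once. They lie in $(h_i+4,h_i+b)$ by regularity and (8).

Lemma 5(a) now gives $j^*\in\mathcal G$ with probability tending to one. By Lemma 3(a), $0\le y-a_n(\tau)\le2b$. Hence $|j-j^*|\le Cb\le c^3$, and $j$ is regular.

From now on we assume $\mathcal T$ and the regularity of $j$. In steps ii) and iii), the constants do not depend on $\delta$ or $\eta$.

*ii) The output $a_n$ rises to the level $z(\sigma)$.*

Take the wave with slope $\gamma=l\kappa/(1-l\kappa)\ge8\theta$ and $v_j(k_j)=y$. By regularity, both $h_i$ and $v_i(k_i)$ are within $2\delta(c+|i-j|)$ of $y-\kappa(i-j)$. Therefore
$$\psi_-(v_i(k_i))\le h_i\le\psi_+(v_i(k_i))\quad(0\le i\le n),\qquad\psi_\pm(x):=x\pm C\delta(c+|x-y|).$$
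For small $\delta$, the functions $\psi_\pm$ are increasing and $2$-Lipschitz. Apply (7) to an arbitrary strategy for a lower bound, and to the all-diagonal strategy for an upper bound. For $k>k_n$ and every real $Y$, this gives
$$\min\{\psi_-(v_n(k)),Y\}-\mathbb E\,(Y-a_0(k-J))^+-C\sqrt c\ \le\ a_n(k)\ \le\ \psi_+(v_n(k))+C\sqrt c.\tag{11}$$

Take $Y=z(\sigma)\in(y+p,\,y+p+\frac12)$. With the source frozen at $\sigma$, inequality (11) at $k=\sigma$ yields $|v_n(\sigma)-y|\le C\delta c$.

Now use the true source at $\sigma'=\sigma+\lfloor c/4\rfloor$. For small $\delta$ we have $\psi_-(v_n(\sigma'))\ge Y$. The source is at least $Y$ before round $\sigma-p$, and it falls by less than $\frac12$ per round. So the expectation in (11) is at most $\mathbb E(c/2-J)^+\le C\sqrt c$. Thus $a_n(\sigma')\ge z(\sigma)-C\sqrt c$, and (2) gives
$$W(\sigma')\ge z(\sigma)-z(\sigma')-C\sqrt c.\tag{12}$$

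*iii) For $\sigma\le k\le\sigma'$ we have $g_n(k)^-\le\frac12-\frac\eta2$.*

By (6), for $r\ge k_i$,
$$g_i(r+1)^-\le\varepsilon g_i(r)^-+l\,g_{i-1}(r)^-.\tag{13}$$
So $g_n(k)^-$ is at most the expected value of $g^-$ at the stop of the all-diagonal walker started at $(n,k)$. That value is below $\frac12$. It is at most $\frac12-\eta$ unless the stop is $(i,k_i)$ with $i$ steep.

With probability at least $\frac34$ we have $|Z|\le2\sqrt{c/l}$. A stop at $(i,k_i)$ then requires $|v_i(k_i)-v_n(k)|\le2\sqrt{c/l}$. By (8) and Lemma 1(a), this confines $i$ to an interval $I$ of length $\lceil C\sqrt c\rceil$. This interval lies within $Cc$ of $j$, so it is typical and has at most $C\eta\sqrt c$ steep nodes.

By (9), $k-k_n\ge\kappa N$, so (8) gives $n-i\ge\alpha N$ on $I$. To stop at a given $(i,k_i)$, the walker must have tossed a prescribed number of tails. Sum over the number $r$ of tails tossed at node $i$ itself. By the Kolmogorov–Rogozin inequality, the probability of this stop is at most
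$$\sum_{r\ge0}\varepsilon^r\frac{C}{\sqrt{\varepsilon(n-i)}}\le\frac C{\sqrt c}.$$
A steep stop therefore has probability at most $\frac14+C\eta$. This is at most $\frac12$ for small $\eta$, which proves the claim.

*iv) The winding number overshoots.*

By (12), $W(\sigma')\ge-C\sqrt c$, so at least $p/2$ slips lie strictly between $\sigma$ and $\sigma'$. By (4) and step iii), each of them lowers $z$ by at least $l\eta/2$. Using (12) again,
$$W_\infty\ge W(\sigma')\ge l\eta p/4-C\sqrt c\ge\alpha c.$$
The bound on $W_0$ is in (9). ∎

**Proof of Theorem 2(b).** By part (c) and passage to subsequences, we may assume that $c$ converges to a finite limit greater than $c^*$. Then $\varepsilon\to0$. Choose an integer $R$ and $\beta>0$ such that, for large $N$,
$$\mathbb E\big\lfloor\min(J,R)/3\big\rfloor\ge1+\beta.\tag{14}$$
Let $L$ be a large multiple of $100$, fixed before $N\to\infty$. Put $b=L/10$, $\gamma=\frac14+\zeta$ and $\nu=\zeta/10$.

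By Lemmas 2(b) and 5(b), the following event has probability bounded away from zero: $\mathcal T$ holds, and $j^*$ lies in the three middle loops of an $(L,N^{1/40})$-seed. We show that this event forces $W_\infty\ge1$.

Put $y=a_n(\tau)$. The heights of the loops span $[y-L/3,y+L/3]$, and all these levels are simple. By Lemma 1(c) and (8), there is a wave of slope $\gamma$ such that $|h_i-v_i(k_i)|\le\nu/5$ at the non-idle nodes of the loops, and $h_i\ge v_i(k_i)$ at the idle ones.

*i) A tracking estimate.*

Suppose that $|v_n(k)-y|\le L/10$, that the source stays above $v_n(k)-1$, and that
$$a_0(k-L/100)\ge v_n(k)+c,\qquad\mathbb E\min\{a_0(k-J),\,v_n(k)+R\}\ge v_n(k).\tag{15}$$
We claim that $|a_n(k)-v_n(k)|\le\nu$.

Let $\mathcal E$ be the event that $J>L/200$, or that one of the first $L/50$ coins is tails, or that the walker waits at a node of the loops. The last two events have probability $O(L\varepsilon)$. Poisson tails decay faster than exponentially, so $\limsup_N\mathbb E[(L+J)\mathbf 1_{\mathcal E}]=o(\nu)$ as $L\to\infty$.

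By (7), (8) and Lemma 1(a), every payoff is at least $y-C(L+J)$. The all-diagonal walker cannot stop before the loops (that is, at a node of smaller index), so its payoff is at most $y+L$. Hence $\mathcal E$ contributes at most $\nu/2$ to each estimate below. Outside $\mathcal E$, no walker stops after the loops, again by (7) and (8).

For the upper bound, use the all-diagonal strategy from $(n,k)$. Outside $\mathcal E$, its last move is a step to a point $(i,k')$ in the loops with $k_i-m_i\le k'\le k_i$. So $i$ is not idle and $k'=k_i$. The payoff is at most $v_n(k)+Z+\nu/5$, which gives $a_n(k)\le v_n(k)+\nu$.

For the lower bound, fix any strategy. Outside $\mathcal E$, a stop at a node $i\ge1$ pays at least
$$\min\{v_n(k)+Z+\gamma H-\nu/5,\ y+L/3\}.$$
The seed is far from node $n$, by Lemma 3(b). So when the first $L/50$ coins are heads, the strategy makes a fixed sequence of $L/50$ steps. There are two cases.

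* At least $L/100$ of these steps are diagonal. By (7) and the first condition in (15), every payoff outside $\mathcal E$ is at least $v_n(k)+Z-\nu/5$.
* At least $L/100$ of them are horizontal. Outside $\mathcal E$ we then have $Z+\gamma H\ge\gamma L/200\ge R+1$. So every payoff is at least $\min\{a_0(k-J),v_n(k)+R\}$.

In both cases the expected payoff is at least $v_n(k)-\nu$, which proves the claim.

*ii) The output tracks the wave until the overshoot.*

We prove by induction that
$$|a_n(k)-v_n(k)|\le\nu\qquad(\tau\le k\le\tau+2b+2).\tag{16}$$

Freeze the source at $\tau$. By (10), it stays above $y+b$, so step i) applies to every $k$ with $|v_n(k)-y|\le3$. Lemma 4(a) at the levels $y\pm1$ shows that $\tau$ is one of these rounds. This proves (16) for $k=\tau$.

Assume (16) up to round $k-1$. Over one round $a_n$ rises by $\gamma\pm2\nu$. Over two rounds it rises by at least $\frac12+2\zeta-2\nu>\frac12+\varepsilon$. By (5), the slips in $[\tau,k-1]$ are exactly $\tau,\tau+2,\dots$, and $\xi<0$ at the other rounds. At each such slip $\sigma$,
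$$a_0(\sigma+W(\sigma))=a_n(\sigma)-W(\sigma)+\varepsilon\xi(\sigma).$$
The source is therefore a staircase. It drops every third round, and after the slip $\tau$ each drop is at least $\frac12-3\zeta$.

Freeze the source at $k$. By (2), its least value satisfies
$$z(k)>a_n(k-1)+|W(k-1)|-\tfrac12>v_n(k)+|W(k-1)|-1.$$
This gives the first condition in (15) when $|W(k-1)|\ge c+1$. Otherwise the staircase has at least $L/400$ drops after round $k-L/100$, and the condition holds for large $L$.

The same bound gives the second condition in (15) when $W(k-1)\le-1$. If $W(k-1)=0$, then $k\in\{\sigma+1,\sigma+2\}$ with $\sigma=\tau+2b$. The source drops at $\sigma,\sigma-3,\dots$, so
$$a_0(k-r)\ge v_n(\sigma)-\nu+(\tfrac12-3\zeta)\big\lfloor\min(r,R)/3\big\rfloor\qquad(r\ge0).$$
By (14), the expectation in (15) is at least $v_n(\sigma)-\nu+(\frac12-3\zeta)(1+\beta)$. For large $L$ this exceeds $v_n(\sigma)+2\gamma\ge v_n(k)$.

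Step i) now completes the induction. By (16) and (5), round $\tau+2b+2$ is a slip, at which $W$ becomes $1$. ∎

## 5 Numerical values

Summing the Poisson law over residues modulo $3$ gives
$$\Phi(\lambda)=\frac13\left[\lambda-1+\frac2{\sqrt3}\,e^{-3\lambda/2}\sin\Big(\frac{\sqrt3}2\lambda+\frac\pi3\Big)\right].$$
Thus $\Phi(4)\approx0.99907$ and $c^*\approx4.0028$.

For $N=250$, the worst-case critical coupling of [8] is $0.99598$, whereas $1-c^*/N\approx0.98399$. The second number is the value of an asymptotic formula; no simulations are reported here. When $N(1-l)$ tends to a limit in $(1,c^*)$, non-synchronizing initial conditions exist by [8], but they have exponentially small volume.

## 6 Conclusions

The synchronization of PCOs on a unidirectional cycle was analyzed for uniformly random initial phases and coupling strengths $l<1$ bounded away from zero. Without a refractory period, the first pulses decide the outcome, and synchrony is exponentially rare. With one refractory oscillator, synchronization with probability tending to one has the threshold $1-l\sim c^*/N$, and every fixed $l<1$ fails with probability tending to one.

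We have not determined the behavior at $N(1-l)\to c^*$, or the value of $P_{\rm sync}$ when $N(1-l)$ has a finite limit above $c^*$. The bidirectional cycle also remains open, since Proposition 1 relies on each node having a single input.

## Appendix

### A Proof of Proposition 1

*(a)* A phase below $\frac12$ is never advanced. Hence $t_i>s_i-\frac12$, and consecutive firings are more than $\frac12$ apart, as observed in [10]. Each node has a single input, so it receives at most one pulse in each half of its cycle. Each pulse shifts the phase by less than $l/2$, and (a) follows.

*(b)* Lift the phase of node $i$ to a real variable that equals $t-h_i$ until the first pulse. Firing $k$ occurs when the lifted phase passes $k$.

Suppose the lifted phase is $t-u_i(k)$ just before pulse $k$. That pulse finds it at $k-g$, where $g=u_i(k)-a_{i-1}(k)$. For $k=k_i$ we have $g=s_i+m_i-t_{i-1}$, so $|g|<\frac12$. Whenever $|g|<\frac12$, the pulse moves the lifted phase to $k-\varepsilon g$, which is the first equation in (3). The next value of $g$ is $\varepsilon g-[a_{i-1}(k+1)-a_{i-1}(k)]$. By (a), its modulus is below $\varepsilon/2+l/2=\frac12$.

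Firing $k$ precedes pulse $k$ if $g<0$ and follows it if $g>0$. This gives the second equation in (3).

*(c)* In the plain network the same argument applies to node $0$, so $W$ is constant.

In the refractory network, $\xi-l\xi^+\in(-\frac12,\frac\varepsilon2)$, and the bracket in (5) has modulus below $l/2$. Hence $W(k)-W(k-1)\in\{0,1\}$. The bracket is at most $g_n(k-1)^-$, which gives (4). A slip at $k$ requires $\xi(k-1)<0$, so $k-1$ is not a slip.

*(d)* If the network synchronizes, all $g_i(k)$ and $\xi(k)$ tend to zero. Following round $k$ around the cycle, the time between firings $k$ and $k+W(k)$ of node $0$ tends to zero. By (a), $W(k)=0$ eventually.

Conversely, let $W(k)=0$ for large $k$, and write $u_0=z$ at these rounds.

* In the plain network, solving (3) gives $u(k+1)=A(k)u(k)$, where $A(k)$ is stochastic, $A_{ii}\ge\varepsilon$ and $A_{i,i-1}\ge\varepsilon l$. A product of $N$ such matrices has all entries at least $(\varepsilon l)^N$. So the $u_i$ have a common limit.
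* In the refractory network, $\min_iu_i(k)$ is nondecreasing and $u_0$ is nonincreasing, so $u_0$ converges. By (3), $u_1,\dots,u_n$ converge in turn to the same limit.

Finally, suppose that $W(k)=-q\le-1$ for all large $k$ in the refractory network. Since $a_0$ is nonincreasing, induction on $i$ in (3) gives $a_i(k)\ge a_0(k)-o(1)$ as $k\to\infty$. On the other hand,
$$a_0(k)=z(k+q+1)\ge z(k+1)-lq/2,\qquad a_n(k)<z(k+1)-q+\tfrac12 .$$
Together these give $q(1-l/2)\le\frac12$, which is false. ∎

### B Proof of Lemma 1

*(a)* If $m_i=-1$, then $s_i>t_{i-1}+\frac12$. The first pulse is not an advance, and the second arrives after $t_{i-1}+\frac12$. So $t_i>t_{i-1}+\frac12>\frac12$, and $m_{i+1}\ge0$.

For (b) and (c), let $T_i$ be the second firing time of node $i$. We use two rules.

*Runs.* Suppose that $t_j=s_j$ and $s_j>s_{j+1}>\cdots$, with differences below $\frac12$. Each later node $i$ of this run has $t_i=s_i$ and $m_i=0$. After its first pulse it is due to fire at
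$$S_i=1+ls_{i-1}+\varepsilon s_i\in(1+s_i,\,1+s_{i-1}).$$
We have $T_i\ge\min(S_i,T_{i-1})$, and $T_i=S_i$ if $S_i<T_{i-1}$. Since $T_j>s_j+\frac12$ and the $S_i$ decrease, $T_i\ge\min(S_i,s_j+\frac12)$. Moreover, $T_i=S_i$ whenever $S_i<s_j+\frac12$.

*Wraps.* Suppose that $t_j=s_j$, $T_j>1+s_j$ and $s_j+\frac12<s_{j+2}<s_{j+1}$. Then $m_{j+1}=-1$, and node $j+1$ fires at $\varepsilon s_{j+1}+l(1+s_j)\in(s_{j+1},1+s_j)$. Hence $t_{j+2}=s_{j+2}$ and $m_{j+2}=0$.

In a match of $\mathsf B_0$, the first node fires after time $.39$, so the second has $t_i=s_i$. By the proof of (a), the third fires after time $.79$. So the fourth has $t_i=s_i$ and starts a run. The last node has $S_i<1.16<.69+\frac12$, so $T_i=S_i$. Its third firing comes after time $\frac32$.

The lists $\mathsf B_1$, $\mathsf B_2$ and the ramps continue by alternating wraps and runs. The two rules give the remaining assertions. ∎

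### C Proof of Lemma 2

*(a)* By Lemma 1(b), the firing times in $[0,\frac32]$ of a node that follows a match of $\mathsf B_0$ depend only on the $s_i$ from that match up to that node. Hence $t_i$, $m_i$ and steepness can be defined for a doubly infinite independent uniform sequence $(s_i)$. They are then stationary, and $t_{i-1}$ is independent of $s_i$.

It follows that $s_i+m_i-t_{i-1}$ is uniform on $(-\frac12,\frac12)$. A node is thus steep with probability $2\eta$, and
$$\kappa:=-\mathbb Em_i=\mathbb E(s_i-t_i)\le\tfrac12 .$$

Condition on $t_{i-1}=t$ and put $d=s_i-t$. Then $s_i-t_i$ equals $0$ for $d<0$ and $ld$ for $0<d<\frac12$. For $d>\frac12$ it is at least $-l(1-d)$. Integrating,
$$\mathbb E(s_i-t_i\mid t_{i-1}=t)\ge\tfrac l2\big(\min(t,1-t)^+\big)^2 .$$
If $s_{i-1}<s_{i-2}-\frac12$, then $t_{i-1}=s_{i-1}$. Therefore
$$\kappa\ge\frac l2\int_0^{1/2}s^2\big(\tfrac12-s\big)\,ds=\frac l{384}.$$

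Choose $R$ so that $R$ consecutive nodes contain no match of $\mathsf B_0$ with probability at most $x:=\min(\delta,\eta)/10$. For each $i\in I$ beyond the first $R$ nodes, let $e_i$ indicate that $[i-R,i-1]$ contains no match. The three variables
$$e_i,\qquad(1-e_i)m_i,\qquad(1-e_i)\mathbf 1\{i\text{ steep}\}$$
are functions of $s_{i-R},\dots,s_i$. They are the same functions on the cycle as on the infinite sequence.

Declare $I$ typical if $|I|\ge R/x$ and each of the three sums is within $x|I|$ of its mean. This implies the stated bounds. Hoeffding's inequality gives the probability.

*(b)* Choose an integer $L_0$ with $2\sum_{r\ge L_0}Ce^{-\alpha r}\le\frac12$. Typicality of the adjacent intervals is independent of the ramp, so a ramp is a seed with conditional probability at least $\frac12$.

The sum of $m_i$ over a typical interval is negative. Together with (8), this shows that all heights before the loops exceed the top height of the loops minus $L_0+10$. Likewise, all heights after the loops are below the bottom height plus $L_0+10$. Lemma 1(c) completes the proof. ∎

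### D Proof of Lemma 3

*(a)* Put $d_i(k)=g_i(k)^+$ if $g_i(k')<0$ for some $k'\ge k$, and $d_i(k)=0$ otherwise. Then $d_0=0$. We claim that, for $k\ge k_i$,
$$d_i(k+1)\le\varepsilon d_i(k)+l\,d_{i-1}(k+1).$$
Suppose the left side is positive. Then $g_i$ becomes negative later. By (6), $g_{i-1}$ is negative at some round $k'\ge k+1$. So $d=g^+$ in all three terms, and (6) gives the claim.

Iterating along the horizontal walker gives $d_n(k)\le\mathbb P(J\ge k-\max_ik_i)$. For $r\ge\kappa N/5$, (9) then yields
$$\sum_{k>\sigma_r}d_n(k)\le C\,\mathbb EJ^2/N\le CN^{-4/5}.$$

By (5) and (6), the slip $\sigma_{r+1}$ requires $g_n(\sigma_{r+1}-1)<0$. So $g_n(k)^+=d_n(k)$ for $k<\sigma_{r+1}$. Strictly between the two slips, (5) therefore gives $\xi(k)^+\le\varepsilon\xi(k-1)^++d_n(k)$. Summing,
$$z(\sigma_r+1)-z(\sigma_{r+1})=l\sum_{\sigma_r<k<\sigma_{r+1}}\xi(k)^+\le\varepsilon/2+CN^{-4/5}\le N^{-1/2}.$$
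Finally, by (2),
$$y_{r+1}-y_r=1-\xi(\sigma_{r+1})+\varepsilon\xi(\sigma_r)-[z(\sigma_r+1)-z(\sigma_{r+1})]\in[\tfrac13,2].$$

*(b)* Apply the convex nondecreasing function $\varphi(x)=(x-\frac12+\eta)^+$ to (13). Summing over rounds and then over nodes gives
$$l\sum_k\varphi(g_n(k)^-)\le\sum_{i=1}^n\varphi(g_i(k_i)^-)\le\eta\kappa N/25 .$$
Since $l\to1$, at most $\kappa N/10$ rounds have $g_n(k)^->\frac12-\frac\eta2$. By (4), all but $\kappa N/10$ slips lower $z$ by at least $l\eta/2$. Hence $y_r<z(\sigma_r)\le-\alpha N$, and (8) gives $j(y_r)\ge\alpha N$.

At slip number $\lceil\kappa N/5\rceil$, the level is at least $\min_ih_i$. By (a), $y_r\ge\min_ih_i+\alpha N$. By (8), $j(y_r)$ precedes a node of minimal height by at least $\alpha N$. ∎

### E Proof of Lemma 4

*(a)* Use induction on $i$. At the nodes before the crossing of level $y$, $u_i>y$ at all rounds. At a later node, $u_i$ starts at $h_i\le y$. Let $k$ be the first round with $u_i(k+1)>y$. By (3), $a_{i-1}(k)>y$. By induction, $a_{i-1}$ stays above $y$ from then on, and hence so does $u_i$.

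*(b)* Define rounds $f_i\ge k_i$ and levels $\lambda_i=u_i(f_i)$ by $f_j=k_j$ and
$$f_{i+1}=\max\big\{k_{i+1},\ f_i+\mathbf 1\{\lambda_i\text{ lies in one of the given bands}\}\big\}.$$
The two chains have the same $u_i(k')$ for $k'\le f_i$. This follows by induction from (3), because when $\lambda_i$ lies in a band, (a) gives $a_i(f_i)=\lambda_i$ in both chains.

We have $f_{i+1}\in\{f_i,f_i+1\}$. Consecutive values of $u_i$ differ by less than $\frac12$, and
$$|h_{i+1}-a_i(k_{i+1})|<\tfrac12,\qquad|u_{i+1}(k'+1)-a_i(k')|<\varepsilon/2\quad(k'\ge k_{i+1}).$$
Thus $|\lambda_{i+1}-\lambda_i|<2$ always.

If $\lambda_i$ lies in a band, then $|\lambda_{i+1}-\lambda_i|<\varepsilon/2$, unless $f_i=k_i$ and $m_i=-1$. This exception cannot occur if $\lambda_{i-1}$ also lies in a band. Indeed, $f_i=k_i$ would then force $m_{i-1}=-1$, contrary to Lemma 1(a).

To cross a band of length $6$, the sequence $\lambda_i$ must therefore spend at least $4/\varepsilon$ indices inside it. It starts at $h_j$, above all the bands. Since $4c/\varepsilon>n$, it cannot cross them all.

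Hence $\lambda_n>y'$ for some $y'>y+2$ in the lowest band. In the chain with $a_n(k)\le y$ we have $u_n(k+1)<y'$. By (a), $k+1<f_n$, which proves the assertion. ∎

### F Proof of Lemma 5

*i) A reference network.*

Divide the nodes $1,\dots,\lfloor N^{0.9}\rfloor$ into blocks of $17$, discarding any remainder. Call a block a *switch* if it matches $\mathsf B_1$ or $\mathsf B_2$. With probability tending to one, there are $S\ge\alpha N^{0.9}$ switches.

Form a reference initial condition by adding the vector $\mathsf B_2-\mathsf B_1$ to the $s_i$ in each switch of type $\mathsf B_1$. We mark its quantities with tildes. Given the reference, the number $X$ of altered switches is binomial with parameters $S$ and $\frac12$.

By Lemma 1(b), the two networks have the same firing times in $[0,\frac32]$ at all nodes other than the last ten of each altered switch. Therefore $W_0=\tilde W_0+X$. For $i\ge j_0:=\lceil N^{0.9}\rceil+1$,
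$$h_i=\tilde h_i+X,\qquad k_i=\tilde k_i-X.$$
On $\mathcal T$ the reference is balanced, because only $o(N)$ nodes were changed.

Let $\tilde j_r$ be the first node with $\tilde h_j\le\tilde y_r$. Let $\mathcal R$ be the set of $r\in[\kappa N/2,|\tilde W_0|]$ with $\tilde j_r\in\tilde{\mathcal G}$. This set is determined by the reference. By Lemma 3(b) and locality, $\mathcal G$ and $\tilde{\mathcal G}$ agree at these nodes. Put
$$r^*=|W_0|-b=|\tilde W_0|-b-X.$$

*ii) On $\mathcal T$, if $r^*\in\mathcal R$, then $j^*\in\mathcal G$.*

Let $y=\tilde y_{r^*}+X$, and freeze the reference source at slip number $r^*$. At this slip $\tilde W=-b-X$. By (10) and Lemma 3(b), the frozen source stays above $y+b$, and $y+b\le-\alpha N$.

Compare two chains. The first consists of the original nodes $1,\dots,n$, driven by this frozen source. The second is the frozen reference chain, relabelled as $\tilde u_i(k+X)+X$. They have the same $h_i$ and $k_i$ for $i\ge j_0$. In both chains, the source and all heights up to node $j_0$ exceed $y+b$.

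It follows that $j(y)=\tilde j_{r^*}\in\mathcal G$, and that the chains share more than $c$ disjoint bands in $(y+2,y+b)$. By Lemma 4(b), node $n$ fires at the same times in both chains, up to and including the pulse that causes slip number $r^*$.

Node $0$ responds to these pulses exactly as in the reference. So the first chain, together with the reference node $0$, is the solution of the original network up to that time. Hence $a_n(\tau)=y$ and $j^*\in\mathcal G$.

*iii) The density of $\mathcal R$.*

Put $\Lambda=\lfloor N^{0.4}\rfloor$. Let $\rho$ be the least fraction of elements of $\mathcal R$ among $\Lambda$ consecutive integers of $[\kappa N/2,|\tilde W_0|]$. Shifting the law of $X$ by at most $\Lambda$ changes it by $O(\Lambda/\sqrt S)=o(1)$ in total variation. Averaging over these shifts gives
$$\mathbb P(r^*\in\mathcal R\mid\text{reference})\ge\rho-o(1)$$
whenever the reference is balanced and $S\ge\alpha N^{0.9}$.

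On $\mathcal T$, Lemma 3 and (8) give the following facts about any such set of $\Lambda$ consecutive values of $r$.

* The nodes $\tilde j_r$ span an interval of length between $\Lambda/4$ and $C\Lambda$, contained in $[\alpha N,n-\alpha N]$.
* Each node occurs at most seven times. The levels $\tilde y_r$ are at least $\frac13$ apart, and the levels assigned to one node lie in an interval shorter than $2$.
* In case (b), each seed inside the span contains some $\tilde j_r$ in its three middle loops. These loops cover an interval of simple levels longer than $2$, and consecutive $\tilde y_r$ differ by at most $2$.

Now apply Hoeffding's inequality, with dependence range $O(N^{1/3})$, to all intervals of at least $\Lambda/4$ nodes in $[\alpha N,n-\alpha N]$. The following holds for all of them simultaneously, with probability tending to one. In case (a), a fraction $o(1)$ of the nodes lies outside $\mathcal G$, so $\rho=1-o(1)$. In case (b), the interval contains at least $\alpha(L)\Lambda$ seeds, so $\rho\ge\alpha(L)$. Together with step ii), this proves both statements. ∎
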